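# Generalization under Modular Aggregation: Sharp Conditional Mutual Information Bounds for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Long and Mao (2025) bound the participation gap and the out-of-sample gap of federated learning by conditional mutual information (CMI). With $K$ clients and a general bounded loss, their bounds decay as $K^{-1/2}$. Their faster rates require a small empirical risk or a structured loss. We determine how far the square-root bounds can be improved when the server observes only sums modulo $q$, as in secure aggregation. For every bounded loss and any number of adaptive rounds, the participation gap is at most a constant times $(q/\log q)\,I/K$, where $I$ is the client-level CMI of the observed sums given the random seeds. The factor $q/\log q$ is optimal. With $D$ scalar sums, $n$ samples per client and $K\ge 2q^2D\log q$, the worst-case participation and out-of-sample gaps are, up to absolute constants,

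$$\frac{qD}{K}\qquad\text{and}\qquad\frac{qD}{K}\sqrt{\frac{\min\{n,\log(e+K/(q^2D))\}}{n}}.$$

The upper bounds rest on a Pinsker-type inequality for solution sets of congruences that is linear in the divergence. Our examples also show that ordinary model averaging has no such fast rate.

## 1 Introduction

A model trained by federated learning (FL) can overfit both the participating clients and the samples they hold. Yuan et al. (2022) call the two effects the *participation gap* and the *out-of-sample gap*. Wang, Long and Mao (2025), henceforth WLM, analyze both by adding a superclient to the supersample of Steinke and Zakynthinou (2020). For bounded losses they obtain bounds of order $\sqrt{\mathrm{CMI}/K}$ and $\sqrt{\mathrm{CMI}/(Kn)}$.

WLM then give two ways to reach the rate $1/K$. The first multiplies the empirical risk by a constant larger than one (their Theorem 4.1). The second combines model averaging with a Bregman loss, or with a smooth and strongly convex one (their Theorems 5.1 and 5.2). Neither gives a $1/K$ gap for the zero-one loss when the training error stays constant. This raises the question of whether the aggregation rule alone can force a fast rate.

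The answer depends on the arithmetic of the aggregator. Secure aggregation reveals sums modulo an integer $q$ (Bonawitz et al., 2017), and small moduli that allow wrap-around have been proposed to save communication (Bonawitz et al., 2019). Our contributions are the following.

- We condition $K$ independent variables on an arbitrary system $F$ of additive congruences modulo $q$. Their marginals then move by $O\big(\frac{q}{\log q}\log\frac1{\Pr(F)}\big)$ in total variation, summed over all variables, with no dependence on $K$ (cf. Theorem 3.1).
- We deduce bounds on both gaps that are linear in the CMI, apart from a square-root logarithm in the out-of-sample gap. They hold for every bounded loss and any number of rounds (cf. Theorem 4.1). The $1/K$ participation rate extends to all commutative, associative aggregators on a fixed finite alphabet (cf. Theorem 4.2).
- We construct one-round algorithms that match both bounds, including the dependence on $q$ and the extra logarithm (cf. Theorem 5.1 and Corollary 5.1). The same construction shows that the fast regime ends near $q=\sqrt{K/D}$.

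## 2 Preliminaries

**Notations.** Logarithms are natural, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For an integer $q\ge2$ we write

$$\kappa=\kappa_q=q/\log q>1.$$

**Federated Learning Problem Setup.** Client distributions $\mu_1,\dots,\mu_K$ are drawn independently from a meta-distribution $\mathcal D$. Client $i$ holds a sample $S_i\sim\mu_i^{n}$. The loss $\ell(w,z)$ takes values in $[0,1]$.

**Definition 2.1.** A *modulo-$q$ algorithm* has a random seed $\Xi$, independent of the data, which contains all private and public randomness. In round $t=1,\dots,R$ the server observes

$$\Pi_t=\sum_{i=1}^K f_{i,t}(S_i,\Pi_1,\dots,\Pi_{t-1},\Xi)\in\mathbb Z_q^d,$$

where the $f_{i,t}$ are arbitrary measurable maps. The output $W$ is any function of $\Xi$ and the transcript $\Pi=(\Pi_1,\dots,\Pi_R)$. The number of scalar sums is $D=Rd$.

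The definition permits arbitrary local training, reuse of data, and client sampling, since an idle client can send zero.

**Generalization Error.** Let $L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ and $L_{\mathcal D}(w)=\mathbb E_{\mu\sim\mathcal D}L_\mu(w)$, and let $L_{S_i}$ be the empirical risk on $S_i$. The two gaps are

$$\mathcal E_{PG}=\frac1K\sum_i\mathbb E[L_{\mathcal D}(W)-L_{\mu_i}(W)],\qquad \mathcal E_{OG}=\frac1K\sum_i\mathbb E[L_{\mu_i}(W)-L_{S_i}(W)].$$

**CMI Framework for FL.** We use the construction of WLM. For each $i$, draw two candidate clients from $\mathcal D$. Candidate $b\in\{0,1\}$ receives an $n\times2$ array $\widetilde Z^{i,b}$ of independent samples. A uniform bit $V_i$ selects the candidate that participates. Uniform bits $U^{i,b}_j$ select the training entry in each row $j$. All these bits are independent of one another and of $(\widetilde Z,\Xi)$.

Lemma 3.1 of WLM states that

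$$\mathcal E_{PG}=\frac1K\sum_i\mathbb E\big[(-1)^{V_i}\xi_i\big],\qquad 
\mathcal E_{OG}=\frac1{Kn}\sum_{i,j}\mathbb E\big[(-1)^{U_j^{i,V_i}}\xi_{ij}\big],\tag{1}$$

where

$$\xi_i=\ell\big(W,\widetilde Z^{i,1}_{1,1-U_1^{i,1}}\big)-\ell\big(W,\widetilde Z^{i,0}_{1,1-U_1^{i,0}}\big),\qquad 
\xi_{ij}=\ell\big(W,\widetilde Z^{i,V_i}_{j,1}\big)-\ell\big(W,\widetilde Z^{i,V_i}_{j,0}\big).$$

Our information measures are

$$I_V=I(\Pi;V\mid\widetilde Z,U,\Xi)=H(\Pi\mid\widetilde Z,U,\Xi),\qquad 
I_U=I(\Pi;U\mid\widetilde Z,V,\Xi)=H(\Pi\mid\widetilde Z,V,\Xi).$$

Both are at most $D\log q$. For a deterministic algorithm that outputs the aggregate $W=\Pi$, they equal the quantities $I(W;V\mid\widetilde Z,U)$ and $I(W;U\mid\widetilde Z,V)$ of WLM. In general they are upper bounds on those quantities. The two estimates that make up Corollary 3.1 of WLM therefore give

$$|\mathcal E_{PG}|\le\sqrt{2I_V/K},\qquad|\mathcal E_{OG}|\le\sqrt{2I_U/(Kn)}.\tag{2}$$

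## 3 A Linear Pinsker Inequality for Congruences

Let $X_1,\dots,X_K$ be independent and let $F$ be any event. Pinsker's inequality and the chain rule give

$$\sum_i\mathrm{TV}(P_{X_i|F},P_{X_i})\le\sqrt{\frac K2\log\frac1{\Pr(F)}}.$$

Majority events attain this order, which explains the square roots in (2). For congruences the factor $K$ disappears.

**Theorem 3.1.** *Let $G$ be an abelian group with $qG=\{0\}$. Let $X_1,\dots,X_K$ be independent and finitely valued, and let $f_1,\dots,f_K$ be $G$-valued maps. If $F=\{\sum_if_i(X_i)=s\}$ has positive probability, then*

$$\sum_{i=1}^K\mathrm{TV}(P_{X_i|F},P_{X_i})\le C_0\,\frac q{\log q}\,\log\frac1{\Pr(F)}$$

*for an absolute constant $C_0$.*

**Remark 3.1.** Taking $G=\mathbb Z_q^D$ allows any number of simultaneous congruences, and $q$ need not be prime. The proof gives the unoptimized value $C_0=3\cdot10^4$. Corollary 5.1 below shows that the order $q/\log q$ cannot be reduced.

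For uniform bits and $q=2$, the theorem is linear algebra. The solution set is an affine subspace, so each bit is either fixed or unbiased, and the number of fixed bits is at most the codimension. For larger $q$ the Boolean solution set need not be a coset, and bits can have intermediate biases.

Our proof fixes one bit and splits the other variables into $k$ random groups. Flipping the bit can be compensated by shifting the sum of one group. Performing $q$ such shifts, spread over many groups, returns to the original congruence. We use this to show that a bias $m$ forces about $|m|k/q$ nats of information about the bit once all groups but one are revealed. The chain rule adds these amounts with weights of order $k^{-2}$. Summing over $k\le4q$ gives $|m|\log q/q$.

## 4 Fast-rate CMI Bounds for Modular Aggregation

Theorem 3.1 holds for each individual solution set. Each transcript of an adaptive algorithm determines such a set, so interaction costs nothing further.

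**Theorem 4.1.** *For every modulo-$q$ algorithm, every meta-distribution and every loss in $[0,1]$,*

$$|\mathcal E_{PG}|\lesssim\frac{\kappa I_V}K,\qquad 
|\mathcal E_{OG}|\lesssim\frac{\kappa I_U}K\sqrt{\frac{\min\{n,\log(e+K/(\kappa^2I_U))\}}n}.$$

*The second bound is read as zero when $I_U=0$.*

**Remark 4.1.** Each bound improves the order of (2) whenever its CMI is $o(K/\kappa^2)$. For fixed $q$, the participation bound is the square of the one in (2), up to a constant. Unlike Theorem 4.1 of WLM, it has no term proportional to the empirical risk.

Saturating addition, maximum and bitwise OR are other ways to combine fixed-width words in an arbitrary order. All of them are commutative monoids, and the fast rate extends to them.

**Theorem 4.2.** *Replace $\mathbb Z_q$ in Definition 2.1 by a finite commutative monoid $M$. There is a constant $C_M$, depending only on $M$, such that $|\mathcal E_{PG}|\le C_MD/K$ for every such algorithm, meta-distribution and loss in $[0,1]$.*

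## 5 Lower Bounds

In the examples below, each client is assigned a random coordinate and adds one to it when its labels are unusually positive. We tune the frequency of this event so that the fluctuations of each count are a fixed fraction of the modulus, whenever there are enough clients to do so.

**Theorem 5.1.** *Let $q\ge2$, $n\ge1$ and $1\le D\le K$, and put $q_*=\min\{q,\sqrt{K/D}\}$. There are two learning problems with losses in $[0,1]$, each with a deterministic one-round modulo-$q$ algorithm using $D$ sums, for which respectively*

$$\mathcal E_{PG}\gtrsim\frac{q_*D}K,\qquad 
\mathcal E_{OG}\gtrsim\frac{q_*D}K\sqrt{\frac{\min\{n,\log(e+K/(q^2D))\}}n}.$$

*All clients use the same local algorithm, their messages lie in $\{0,1\}^D$, and $W=\Pi$.*

**Corollary 5.1.** *Let $D=Rd$ and $K\ge2q^2D\log q$. Taking suprema over all problems and all $R$-round modulo-$q$ algorithms in dimension $d$,*

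$$\sup|\mathcal E_{PG}|\asymp\frac{qD}K,\qquad 
\sup|\mathcal E_{OG}|\asymp\frac{qD}K\sqrt{\frac{\min\{n,\log(e+K/(q^2D))\}}n}.$$

*Moreover, both bounds of Theorem 4.1 are optimal up to absolute constants for every CMI budget in $[\log q,\ K/(2q^2)]$.*

**Remark 5.1.** For Bregman losses and $B$-bit local models, WLM obtain the order $\sqrt B/K+\sqrt{B/n}/K$. With $q=2$ and $B\le K/6$ bits per client, the exact order for arbitrary bounded losses is

$$\frac BK+\frac BK\sqrt{\frac{\min\{n,\log(K/B)\}}n}.$$

The $1/K$ participation rate thus survives the removal of all structure from the loss. In exchange, $B$ enters linearly and the out-of-sample gap acquires a logarithm. In particular, for large $n$ that gap cannot be $O(I_U/(Kn))$, or even $O(I_U/(K\sqrt n))$.

**Remark 5.2.** If $q>K$, the sums in Theorem 5.1 never wrap, so $W/K$ is an ordinary model average. The two gaps are then at least of order $\sqrt{D/K}$ and $\sqrt{D/(Kn)}$, while both CMI terms are at most $D\log(K+1)$. For ordinary averaging and general bounded losses, (2) can therefore be improved by at most a factor $O(\sqrt{\log(K+1)})$.

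**Remark 5.3.** Both features of the definition of $I_V$ are necessary, already for $q=2$.

First, the transcript cannot be replaced by the output. Let each client be a point mass on a uniform sign $y_i$, which it encodes in its own coordinate. Let $W$ be the majority sign and $\ell(w,y)=(1-wy)/2$. Then $I(W;V\mid\widetilde Z,U)\le\log2$, but $\mathcal E_{PG}=\mathbb E|\sum_iy_i|/(2K)\asymp K^{-1/2}$.

Second, the conditioning on the seed cannot be dropped. In the first example of Theorem 5.1, let one client flip each coordinate of its message independently with probability $(1-\varepsilon)/2$. The loss in Appendix D is affine in $(-1)^{w_a}$, so the gap is multiplied by $\varepsilon$. Without conditioning on the seed, the CMI is at most $D\varepsilon^2$, by the capacity of the binary symmetric channel. Letting $\varepsilon\to0$ rules out a linear bound.

## 6 Other Related Literature

**Generalization and Leakage in Federated Learning.** The $1/K$ gain from averaging under Bregman or Lipschitz losses originates with Barnes et al. (2022). Filatrella et al. (2026), building on Rodríguez-Gálvez et al. (2021), refine the bounds of WLM to Wasserstein distances. For bounded losses they return to CMI through Pinsker's inequality, which is the kind of step that Theorem 3.1 improves. Elkordy et al. (2023) show that a real-valued aggregate leaks $O(1/K)$ nats per client under regularity assumptions. Through Pinsker's inequality this gives the rate $K^{-1/2}$. Description-length bounds for adaptive queries also have the square-root form (Dwork et al., 2015; Feldman et al., 2019). For $n=1$ and large $q$, our lower bound has the order of the known holdout attacks (Blum and Hardt, 2015). Its new content is the dependence on $q$ and $n$.

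**Level-one Inequalities.** For an arbitrary subset of the cube, Chang's inequality bounds the sum of the *squared* biases by the logarithm of the inverse density (Chang, 2002). Impagliazzo et al. (2014) prove it by entropy. The description of affine subspaces in Section 3 is standard in the study of parity decision trees (Blais et al., 2015). Our random-order chain rule is the area theorem of coding theory (Ashikhmin et al., 2004), and the groups in the proof of Theorem 4.2 are the classical Schützenberger groups. We are not aware of an earlier form of Theorem 3.1 for general $q$.

## 7 Concluding Remarks

Aggregation with a small modulus gives fast generalization rates for every bounded loss, and we have found their exact order at both levels. The gain requires $K$ to be of order at least $q^2D$, up to a logarithm of $q$, so it does not apply to moduli chosen to prevent overflow. For $D\le K<2q^2D\log q$, our upper and lower bounds can differ by a factor $O(\sqrt{\log q})$. It also remains open to find the sharp rate when the final model retains much less information than the transcript.

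# Appendix

Appendix A contains two technical lemmas. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Technical Lemmas

**Lemma A.1.** *Let $G$ be a finite abelian group, and let $s,\Delta\in G$ with $q\Delta=0$. Let $r\in\{1,\dots,q\}$ and $k=4r$. Given $u_1,\dots,u_k:G\to[0,\infty)$, put $\Phi(y)=\prod_lu_l(y_l)$ for $y\in G^k$. Let $Y_s=\{y:\sum_ly_l=s\}$, and let $e_l\in G^k$ have $\Delta$ in position $l$ and zeros elsewhere. Define*

$$N_0=\sum_{y\in Y_s}\Phi(y),\quad N_1=\sum_{y\in Y_{s+\Delta}}\Phi(y),\quad 
E_l=\sum_{y\in Y_s}\Big(\sqrt{\Phi(y+e_l)}-\sqrt{\Phi(y)}\Big)^2.$$

*Then*

$$|N_1-N_0|\le1728\,\frac qr\cdot\frac1k\sum_{l=1}^kE_l.$$

*Proof.* Replacing $(s,\Delta)$ by $(s+\Delta,-\Delta)$ swaps $N_0$ and $N_1$ and preserves every $E_l$. It therefore suffices to bound $N_1-N_0$ from above. Choose positive integers $c_1,\dots,c_r$ with sum $q$, each at most $c=\lceil q/r\rceil\le2q/r$.

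*Step 1: paths.* Read the index $l$ cyclically and let $T_ly=y+e_l-e_{l+1}$. This map permutes $Y_s$. For $y\in Y_s$ and $l\in[k]$, write

$$a_j=\sqrt{\Phi(T_l^jy)},\qquad b_j=\sqrt{\Phi(T_l^jy+e_l)}=\sqrt{\Phi(T_l^{j+1}y+e_{l+1})},$$

and define

$$\delta_l(y)=\sum_{j=0}^{c-1}\big(|b_j-a_j|+|b_j-a_{j+1}|\big),\qquad 
\sigma_l(y)=\sum_{t=1}^r\sum_{j=0}^{c_t-1}(b_j^2-a_j^2).$$

Put $\Lambda(y)=\sum_l\delta_l(y)^2$. Since $T_l$ is a permutation,

$$\sum_{y\in Y_s}\sigma_l(y)=q(N_1-N_0).\tag{3}$$

For the same reason, Cauchy–Schwarz gives $\sum_y\delta_l(y)^2\le2c^2(E_l+E_{l+1})$. Hence

$$\sum_{y\in Y_s}\Lambda(y)\le4c^2\sum_lE_l\le\frac{64q^2}r\cdot\frac1k\sum_lE_l.\tag{4}$$

*Step 2: wrapping around.* Let $(l_1,\dots,l_r)$ be a uniformly random sequence of distinct elements of $[k]$, and put

$$\overline\Phi(y)=\mathbb E\,\Phi\Big(y+\sum_tc_te_{l_t}\Big).$$

Each of these translations permutes $Y_s$, because $\sum_tc_t\Delta=q\Delta=0$. Thus $\sum_{y\in Y_s}(\overline\Phi(y)-\Phi(y))=0$. We claim that for every $y\in Y_s$,

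$$\frac1k\sum_l\sigma_l(y)\le\overline\Phi(y)-\Phi(y)+27\Lambda(y).\tag{5}$$

Summing (5) over $y$ and applying (3) and (4) proves the lemma.

*Step 3: proof of (5).* Fix $y$ and let $a=\sqrt{\Phi(y)}$. Call $l$ *good* if $\delta_l<a/4$ and *bad* otherwise. Let $\beta$ be the number of bad indices.

All of $a_0,b_0,a_1,\dots,b_{c-1},a_c$ lie within $\delta_l$ of $a$, so $|\sigma_l|\le2r\delta_l(a+\delta_l)$. Consequently

$$|\sigma_l|\le ra^2\ \ (l\text{ good}),\qquad|\sigma_l|\le10r\delta_l^2\ \ (l\text{ bad}),\qquad\beta a^2\le16\Lambda.\tag{6}$$

If $\beta>2r$, then

$$\frac1k\sum_l\sigma_l+a^2\le2ra^2+\tfrac52\Lambda\le19\Lambda,$$

and (5) follows from $\overline\Phi\ge0$.

Now suppose $\beta\le2r$. Then some index is good, so $a>0$. For good $l$, all the values $a_j,b_j$ above lie in $[3a/4,5a/4]$. For $m\le c$ we may therefore telescope:

$$\lambda_l(m):=\log\frac{u_l(y_l+m\Delta)}{u_l(y_l)}=\sum_{j<m}\log\frac{b_j^2}{a_j^2}.$$

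We have $|a^2/b_j^2-1|\le28\delta_l/(9a)$ and $|b_j^2-a_j^2|\le\frac52a|b_j-a_j|$. Using $\log x\ge1-1/x$,

$$a^2\log\frac{b_j^2}{a_j^2}\ge\frac{a^2}{b_j^2}(b_j^2-a_j^2)\ge b_j^2-a_j^2-8\delta_l|b_j-a_j|.$$

Summing over $j<c_t$ and over $t$ yields

$$a^2\sum_t\lambda_l(c_t)\ge\sigma_l-8r\delta_l^2.\tag{7}$$

The probability that all $l_t$ are good is

$$\prod_{t=0}^{r-1}\Big(1-\frac\beta{k-t}\Big)\ge\Big(1-\frac\beta{3r}\Big)^r\ge e^{-\beta},$$

since $\log(1-x)\ge-2x$ on $[0,2/3]$. Given this event, each $l_t$ is uniform on the good indices. By Jensen's inequality,

$$\overline\Phi(y)\ge a^2\exp\Big(-\beta+\frac1{k-\beta}\sum_{l\text{ good}}\sum_t\lambda_l(c_t)\Big).$$

Applying $e^x\ge1+x$, (6), (7) and $k-\beta\ge2r$ gives

$$\overline\Phi(y)-\Phi(y)\ge\frac1{k-\beta}\sum_{l\text{ good}}\sigma_l-20\Lambda.$$

Finally, (6) gives

$$\frac1k\sum_l\sigma_l-\frac1{k-\beta}\sum_{l\text{ good}}\sigma_l\le\frac{\beta ra^2}k+\frac{10r}k\Lambda\le7\Lambda.$$

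The last two displays prove (5). ∎

**Lemma A.2.** *Suppose $\mathrm{TV}(P,Q)\le\tau$ and $\mathrm{D_{KL}}(P\|Q)\le\iota$, where $\iota>0$. Let $g$ be a bounded function whose law under $Q$ is symmetric, with $\mathbb E_Qe^{\lambda g}\le e^{\lambda^2/2}$ for all real $\lambda$. Then for every $\kappa\ge1$,*

$$|\mathbb E_Pg|\le4\tau\sqrt{\log\big(e+1/(\kappa^2\iota)\big)}+4\kappa\iota.$$

*Proof.* Put $b=2\sqrt{\log(e+1/(\kappa^2\iota))}$. Let $g_1$ be $g$ clipped to $[-b,b]$, and let $g_2=g-g_1$. Both are symmetric under $Q$, so $|\mathbb E_Pg_1|\le2b\tau$.

By Cauchy–Schwarz and the sub-Gaussian tail bound,

$$\mathbb E_Q[\cosh g_2-1]\le\mathbb E_Q[\cosh(g)\mathbf 1_{|g|>b}]\le\sqrt{1+e^2}\,e^{-b^2/4}\le3\kappa^2\iota.$$

Also $\cosh(x/\kappa)-1\le(\cosh x-1)/\kappa^2$. The Donsker–Varadhan inequality applied to $\pm g_2/\kappa$ now gives

$$|\mathbb E_Pg_2|/\kappa\le\iota+\log\mathbb E_Q\cosh(g_2/\kappa)\le4\iota.\qquad∎$$

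## B Omitted Proof in Section 3

### B.1 Proof of Theorem 3.1

We may replace $G$ by the subgroup generated by the values of the $f_i$, which is finite.

*Uniform bits.* Let $V$ be uniform on $\{0,1\}^K$, and let $F=\{v:\sum_iv_i\Delta_i=s\}$ be nonempty. Let $\rho$ be the uniform law on $F$, and put $m_i=\mathbb E_\rho(-1)^{V_i}$. We first show that

$$\sum_i|m_i|\le C_0\kappa\log\frac1{\Pr(F)}.\tag{8}$$

For $B\subseteq[K]\setminus\{i\}$, define

$$\phi_i(B)=\log2-H_\rho(V_i\mid V_B).$$

This quantity is nonnegative and nondecreasing in $B$. Let $\bar\phi_i(t)$ be its expectation when $B$ contains each other index independently with probability $1-t$. Then $\bar\phi_i$ is nonincreasing.

Give the indices independent uniform labels in $[0,1]$, and expand $H_\rho(V)$ by the chain rule in decreasing order of label. Averaging over the labels gives

$$\log\frac1{\Pr(F)}=K\log2-H_\rho(V)=\sum_i\int_0^1\bar\phi_i(t)\,dt.\tag{9}$$

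Fix $i$ and $r\le q$. Partition the other indices into $k=4r$ possibly empty sets $J_1,\dots,J_k$. Let $u_l(y)$ count the vectors $v\in\{0,1\}^{J_l}$ with $\sum_{j\in J_l}v_j\Delta_j=y$. Apply Lemma A.1 with $\Delta=-\Delta_i$. Then $N_b$ counts the points of $F$ with $v_i=b$, so $|N_1-N_0|=|F|\,|m_i|$.

Put $B_l=[K]\setminus(J_l\cup\{i\})$. Let $N_b(x)$ count the points of $F$ with $v_i=b$ and $v_{B_l}=x$. Expanding the factors $u_h$ with $h\ne l$ as sums over assignments gives

$$E_l=\sum_x\big(\sqrt{N_1(x)}-\sqrt{N_0(x)}\big)^2=|F|\;\mathbb E_\rho\big(\sqrt p-\sqrt{1-p}\big)^2,$$

where $p=\rho(V_i=1\mid V_{B_l})$. Writing $h_2$ for binary entropy in nats, Pinsker's inequality gives

$$(\sqrt p-\sqrt{1-p})^2\le(2p-1)^2\le2(\log2-h_2(p)).$$

Thus $E_l\le2|F|\,\phi_i(B_l)$.

Now assign the indices to the $k$ sets independently and uniformly. Averaging the conclusion of Lemma A.1 gives

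$$|m_i|\le3456\,\frac qr\,\bar\phi_i\Big(\frac1{4r}\Big),\qquad r=1,\dots,q.$$

By monotonicity on the intervals $[\frac1{4(r+1)},\frac1{4r}]$,

$$\int_0^1\bar\phi_i(t)\,dt\ge\sum_{r=1}^q\frac{\bar\phi_i(1/(4r))}{4r(r+1)}\ge\frac{|m_i|}{13824\,q}\sum_{r=1}^q\frac1{r+1}\ge\frac{|m_i|\log q}{27648\,q}.$$

Together with (9), this proves (8).

*General variables.* Draw two independent copies $\widetilde X_{i,0},\widetilde X_{i,1}$ of each $X_i$, and independent uniform bits $V_i$. Realize $X_i$ as $\widetilde X_{i,V_i}$. Given $\widetilde X$, the event $F$ has the form treated above, with $\Delta_i=f_i(\widetilde X_{i,1})-f_i(\widetilde X_{i,0})$. Denote the corresponding biases by $m_i(\widetilde X)$.

The unselected copy $\widetilde X_{i,1-V_i}$ is independent of $F$. Hence, for every set $A$,

$$\Pr(X_i\in A\mid F)-\Pr(X_i\in A)=\mathbb E\big[m_i(\widetilde X)\big(\mathbf 1_A(\widetilde X_{i,0})-\mathbf 1_A(\widetilde X_{i,1})\big)\,\big|\,F\big].$$

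It follows that $\mathrm{TV}(P_{X_i|F},P_{X_i})\le\mathbb E[|m_i(\widetilde X)|\mid F]$. By (8),

$$\sum_i\mathrm{TV}(P_{X_i|F},P_{X_i})\le C_0\kappa\,\mathbb E\Big[\log\frac1{\Pr(F\mid\widetilde X)}\,\Big|\,F\Big]\le C_0\kappa\log\frac1{\Pr(F)}.$$

The last step uses Jensen's inequality and $\mathbb E[1/\Pr(F\mid\widetilde X)\mid F]\le1/\Pr(F)$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

We treat two cases together:

- $\mathcal G=(\widetilde Z,U,\Xi)$ and $X_i=V_i$;
- $\mathcal G=(\widetilde Z,V,\Xi)$ and $X_i=U^{i,V_i}\in\{0,1\}^n$.

In both cases, given $\mathcal G$, the $X_i$ are independent and uniform, and $S_i$ is a function of $X_i$. By induction on the rounds, $\Pi=\pi$ holds exactly when

$$\sum_i\big(f_{i,t}(S_i,\pi_1,\dots,\pi_{t-1},\Xi)\big)_{t\le R}=\pi\quad\text{in }\mathbb Z_q^D.$$

For fixed $\pi$, this is an event of the form in Theorem 3.1. Averaging that theorem over $\Pi$ and $\mathcal G$ gives

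$$\sum_i\mathbb E\,\mathrm{TV}(P_{X_i|\Pi,\mathcal G},P_{X_i})\le C_0\kappa\,H(\Pi\mid\mathcal G).\tag{10}$$

In the first case, $\xi_i\in[-1,1]$ is a function of $(\Pi,\mathcal G)$. By (1) and (10),

$$|\mathcal E_{PG}|\le\frac1K\sum_i\mathbb E\big|\mathbb E[(-1)^{V_i}\mid\Pi,\mathcal G]\big|\le\frac{2C_0\kappa I_V}K.\tag{11}$$

In the second case, $\xi_{ij}\in[-1,1]$ is a function of $(\Pi,\mathcal G)$. Let $P$ be the law of $(i,\mathcal G,\Pi,X_i)$ for a uniform index $i$. Obtain $Q$ by replacing $X_i$ with an independent uniform vector. Take any positive $\iota\ge I_U/K$. Then $\mathrm{TV}(P,Q)\le C_0\kappa\iota$ by (10). By conditional independence of the $X_i$,

$$\mathrm{D_{KL}}(P\|Q)=\frac1K\sum_iI(X_i;\Pi\mid\mathcal G)\le\iota.$$

Let $g=n^{-1/2}\sum_j(-1)^{X_{i,j}}\xi_{ij}$, so that $\mathcal E_{OG}=n^{-1/2}\,\mathbb E_Pg$. Under $Q$, this function is conditionally a Rademacher sum whose coefficients have Euclidean norm at most one. Lemma A.2 therefore gives

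$$|\mathcal E_{OG}|\le4(C_0+1)\,\kappa\iota\sqrt{\frac{\log(e+1/(\kappa^2\iota))}n}.$$

Since $|g|\le\sqrt n$ and $\mathbb E_Qg=0$, we also have $|\mathcal E_{OG}|\le2C_0\kappa\iota$. Take $\iota=I_U/K$, or let $\iota\downarrow0$ if $I_U=0$. ∎

### C.2 Proof of Theorem 4.2

Write $M$ additively, assume $|M|\ge2$, and put $q=|M|!$. Say that $x$ *preserves* $z$ if $z+x+M=z+M$. Otherwise $z+x+M$ is a proper subset of $z+M$.

Suppose $x$ preserves $z$. Then translation by $x$ maps the finite set $z+M$ onto itself, so it is a permutation of that set. These permutations commute. They generate an abelian group $\Gamma_z$ whose order divides $q$.

Fix $(\widetilde Z,U,\Xi)$ and regard the algorithm as $D$ successive scalar sums $\sum_if_i(V_i)$. We construct a finer transcript $\Pi^*$ by processing each sum as follows.

1. Let $z$ be the sum of the terms whose bits have already been revealed.
2. While some unrevealed $i$ has a value $f_i(0)$ or $f_i(1)$ that does not preserve $z$, reveal $V_i$ for the least such $i$ and update $z$.
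3. Reveal the element of $\Gamma_z$ obtained by composing the translations by all remaining terms. Applied to $z$, it gives the value of the sum.

Thus $\Pi^*$ determines $\Pi$. Let $N$ be the total number of revealed bits. Given $\Pi^*$, the remaining bits are uniform on the solution set of an equation in a product of groups $\Gamma_z$. Let $\alpha$ be the density of this set in $\{0,1\}^{K-N}$. The observed value of $\Pi^*$ has probability $2^{-N}\alpha$.

For each revealed bit, let $p$ be its conditional probability of being one just before it is revealed. The chain rule for $H(\Pi^*)$ gives

$$0\le\mathbb E\log\frac1\alpha=H(\Pi^*)-\mathbb E[N]\log2\le D\log q-\mathbb E\sum_{\text{revealed bits}}(\log2-h_2(p)).$$

A bit with $p\notin[1/4,3/4]$ contributes at least $1/8$ to the last sum. The expected number of such bits is therefore at most $8D\log q$.

Every other revealed bit shrinks $z+M$ with conditional probability at least $1/4$. This set shrinks at most $|M|$ times per sum, so the expected number of these bits is at most $4|M|D$.

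Applying (8) to the unrevealed bits, we obtain

$$\sum_i\mathbb E\big|\mathbb E[(-1)^{V_i}\mid\Pi^*]\big|\le\mathbb EN+C_0\kappa_q\,\mathbb E\log\frac1\alpha\le(8\log q+4|M|+C_0q)D.$$

By Jensen's inequality, the same bound holds with $\Pi$ in place of $\Pi^*$. The first inequality of (11) completes the proof. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

*Parameters.* Put

$$p=\frac{q_*^2D}{80K}\le\frac1{80},\qquad\nu=\max\Big\{1,\Big\lfloor\frac q{2q_*}\Big\rfloor\Big\},\qquad\omega=e^{2\pi\mathrm i\nu/q}.$$

Since $1\le q_*\le q$, we have $1/(4q_*)\le\nu/q\le\min\{1/2,1/q_*\}$. As $|\omega-1|=2\sin(\pi\nu/q)$, it follows that

$$1/q_*\le|\omega-1|\le2\pi/q_*.\tag{12}$$

*The two problems.* The instance space is $[D]\times\{0,1\}\times\{-1,1\}$. Each client independently draws a uniform $A\in[D]$ and a flag $T\sim\mathrm{Bernoulli}(\theta)$. Its samples are $(A,T,y_j)$ for $j\le n$.

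- In problem (P), the client also draws one uniform sign, and every $y_j$ equals it.
- In problem (O), the $y_j$ are independent uniform signs.

Let $Y=\frac1n\sum_jy_j$ and $B=T\,\mathbf 1\{Y\ge\gamma\}$. The client sends $B$ in coordinate $A$ and zero elsewhere. The output $W\in\mathbb Z_q^D$ is the sum of the messages.

We choose $\gamma$ with $\Pr(Y\ge\gamma)\ge p$ and set $\theta=p/\Pr(Y\ge\gamma)$. Then

$$\Pr(B=1)=p,\qquad\mathbb EY=0,\qquad\mathbb E[YB]\ge\gamma p.$$

In (P), take $\gamma=1$. In (O), take

$$m=\min\{n,\lfloor\log_{11}(1/p)\rfloor\},\qquad\gamma=\sqrt{m/(8n)}.$$

To check the latter choice, split the $n$ signs into $m$ blocks, each of size at least $n/(2m)$. By the Paley–Zygmund inequality and symmetry, a block of size $N$ has sum at least $\sqrt N/2$ with probability at least $3/32>1/11$. If this happens in every block, then $Y\ge\gamma$. Hence $\Pr(Y\ge\gamma)\ge11^{-m}\ge p$.

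*The loss.* Put $\chi=1+(p/D)(\omega-1)$. By (12),

$$|\chi|^2=1-\frac pD\Big(1-\frac pD\Big)|\omega-1|^2\ge1-\frac1{2K},$$

so $|\chi|^{K-1}\ge|\chi|^{2K}\ge1/2$. Choose a complex number $\zeta$ of modulus one such that $\zeta(\omega-1)\chi^{K-1}$ is real and positive. Define

$$\ell(w,(a,t,y))=\tfrac12\big(1-y\operatorname{Re}(\zeta\omega^{w_a})\big)\in[0,1].$$

This is well defined because $\omega^q=1$.

*The gaps.* In both problems $L_{\mathcal D}(w)=1/2$ for every $w$. Given $A_1$, each other client independently adds a $\mathrm{Bernoulli}(p/D)$ variable to coordinate $A_1$. Since $\omega^B=1+B(\omega-1)$,

$$\mathbb E\big[Y_1\omega^{W_{A_1}}\big]=\mathbb E[YB]\,(\omega-1)\chi^{K-1}.$$

By symmetry among the clients,

$$\mathcal E_{PG}+\mathcal E_{OG}=\tfrac12\,\mathbb E[YB]\,|\omega-1|\,|\chi|^{K-1}\ge\frac{\gamma p}{4q_*}=\frac{\gamma q_*D}{320K}.$$

In (P), every client distribution is a point mass, so $\mathcal E_{OG}=0$. This gives the first bound.

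In (O), every client has true risk $1/2$ for every $w$, so $\mathcal E_{PG}=0$. Moreover,

$$1/p=80\max\{1,K/(q^2D)\}\ge e+K/(q^2D),$$

so $m\gtrsim\min\{n,\log(e+K/(q^2D))\}$. This gives the second bound. ∎

### D.2 Proof of Corollary 5.1

Put $x=K/(q^2D)\ge2\log q>1$. Then $q_*=q$. The lower bounds follow from Theorem 5.1 by sending $d$ of the $D$ coordinates in each round.

For the upper bounds, use $I_V\le D\log q$ and take $\iota=D\log q/K$ in Appendix C.1. Then $\kappa\iota=qD/K$, and

$$\log\big(e+1/(\kappa^2\iota)\big)=\log(e+x\log q)\le2\log(e+x).$$

Finally, given a budget $I\in[\log q,K/(2q^2)]$, take $D=\lfloor I/\log q\rfloor$. Then $I/2\le D\log q\le I$ and $K\ge2q^2D\log q$. The examples of Theorem 5.1 have CMI at most $I$. By the last display, their gaps match the bounds of Theorem 4.1 evaluated at $I$, up to absolute constants. ∎
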